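\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\TV}{\operatorname{TV}}

\title{Sample Complexity of the Neumann and Dirichlet Spectra\\ on high-dimensional convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Laplacian eigenvalues of an unknown convex body in $\R^d$ are determined by $n$ uniform random points, with bounds that are explicit in the dimension. For $k\le d$ and $\delta\le1$, we show that the first $k$ Neumann eigenvalues can be estimated within a factor $1+\delta$ from $\exp\big(k\,(C\log d/\delta)^{C}\big)$ points, and that $\frac13e^{k/12}$ points are necessary. For the Dirichlet problem, every eigenvalue, including the first, requires $\frac13(1+1/\delta)^d$ points, and for fixed $\delta$ this is sharp up to a factor $\mathcal O(d^2)$. Thus, at fixed accuracy and in the worst case over convex bodies, a sample of subexponential size determines about $\log n$ Neumann eigenvalues, up to a power of $\log d$, and no Dirichlet eigenvalue. The Neumann upper bound needs no regularity of the boundary and extends to the weighted Laplacian of a log-concave density on the body. It is attained by an empirical Rayleigh--Ritz estimator that is not computationally efficient. The proof combines needle decomposition, a log-convexity property of the heat flow, and a single dictionary of functions that serves all isotropic log-concave measures.
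\end{abstract}

\section{Introduction}

Spectral methods for unsupervised learning \cite{BN,CL} rest on the premise that a point cloud determines the low spectrum of the Laplacian of the space from which it is sampled. For closed manifolds of fixed dimension $d$, this premise is well understood. Convergence rates for graph Laplacians were obtained in \cite{BIK,GGHS,CG}, and \cite{GLV} identified $n^{-2/(d+4)}$ as the minimax rate for eigenpairs in $H^1$ when the density is twice differentiable. For manifolds with boundary, graph approximations of the Neumann problem are studied in \cite{Lu,AB} and of the Dirichlet problem in \cite{Bh}. Our starting point is the work of Peoples and Harlim \cite{PH}, who treat both problems for random samples. They report the same eigenvalue rate, $(n^{-1}\log n)^{1/(2d+6)}$, for the two boundary conditions.

These rates avoid the ambient dimension, but they are informative only when $n$ is exponential in $d$. This leaves two questions. How much of the spectrum can be learned from fewer points? And are the two boundary conditions really equally difficult?

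We answer both questions for convex bodies, that is, for flat manifolds whose geometry is carried entirely by a convex boundary. A polynomial number of points does not even determine the volume of such a body \cite{El}. In the positive direction, the conjecture of Kannan, Lov\'asz and Simonovits \cite{KLS} asserts that the covariance matrix determines the first nonzero Neumann eigenvalue up to a universal constant. It was proved up to a factor $\log d$ in \cite{Kl}, and full proofs have recently appeared \cite{BKL,BaK}. The largest variance then locates the $k$-th eigenvalue only within a window of ratio $Ck^2$ (see Lemma~\ref{lem:cov}). Kernel estimators of the spectral gap of a fixed measure are analyzed in \cite{PV}. Regression with subexponential samples under log-concave measures is studied in \cite{BK}, given a rate of polynomial approximation. We know of no published bound, uniform over convex bodies, that gives Neumann eigenvalues to arbitrary relative accuracy from a subexponential sample.

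Our results can be stated as follows. Let $n^{N}(d,k,\delta)$ and $n^{D}(d,k,\delta)$ be the numbers of uniform points needed to estimate the $k$-th Neumann and Dirichlet eigenvalue of an arbitrary convex body in $\R^d$ within a factor $1+\delta$. For $d\ge2$, $1\le k\le d$ and $0<\delta\le1$,
\begin{align}
\frac{k}{12}-\log 3\ \le\ &\log n^N(d,k,\delta)\ \le\ k\Big(\frac{C\log d}{\delta}\Big)^{40},\label{eq:introN}\\
\frac13\Big(1+\frac1\delta\Big)^d\ \le\ & n^D(d,k,\delta)\ \le\ Cd^2\log\Big(e+\frac1\delta\Big)\Big(1+\frac1\delta\Big)^d\label{eq:introD}
\end{align}
(see Theorems~\ref{thm:N}, \ref{thm:Nlower} and \ref{thm:D}). Up to logarithms, the exponent is the index $k$ for the Neumann problem and the dimension $d$ for the Dirichlet problem. In this sense, the first Dirichlet eigenvalue is as hard as the $d$-th Neumann eigenvalue. The lower bounds apply to all estimators that use only the sample, including truncated graph Laplacians with an estimated boundary.

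The main work is the upper bound in \eqref{eq:introN}, and in particular its linear dependence on $k$. The $k$-th eigenfunction may live on a set of probability $e^{-ck}$ or less, so it does not suffice to learn the bulk of the distribution. The proof has three steps.
\begin{enumerate}
\item After a slight smoothing of the measure, the min-max formula for the $k$-th eigenvalue has a nearly optimal trial space whose normalized elements are bounded by $e^{S}$, where $S$ equals $k$ up to logarithms. We use Klartag's needle decomposition \cite{KlN} and test functions in the style of Brooks \cite{Br}. For $k=1$, and up to a constant factor, a principle of this kind is due to E.~Milman \cite{Mi}.
\item Functions of low energy are approximated by functions that have been smoothed at the very large variance $2S$, at the price of coefficients exponentially large in $S$. This uses a log-convexity theorem of Klartag and Putterman \cite{KP}.
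\item Functions smoothed at this scale are approximated, to exponentially small error, by a dictionary that does not depend on the unknown measure. For this step we need to know the measure only to constant accuracy, because the likelihood ratio of two nearby smoothed log-concave measures is at most exponentially large outside an exponentially small set. The construction uses the heat flow map of Kim and Milman \cite{KM}, with a derivative bound in the spirit of Mikulincer and Shenfeld \cite{MS}. It also uses an elementary cumulant bound through Appell polynomials, a device that appears in \cite{BaK}.
\end{enumerate}

The paper is organized as follows. Section~\ref{sec:setup} fixes notation and collects the facts that we quote. Sections~\ref{sec:N} and \ref{sec:D} treat the Neumann and Dirichlet problems, and Section~\ref{sec:sum} contains a summary and open questions. The first and third steps above are proved in Appendices~\ref{app:trial} and \ref{app:dict}.

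\section{Spectra, Estimators and Gaussian Smoothing}\label{sec:setup}

\subsection{The Estimation Problem}
Let $\M\subset\R^d$, $d\ge2$, be a convex body, and let $\mu$ be a probability measure with a log-concave density supported on $\M$. For a measure $\nu$, write $\|f\|_\nu$ for the $L^2(\nu)$ norm and $\cE_\nu(f)=\int|\nabla f|^2d\nu$. Define
\begin{equation}\label{eq:minmax}
\lambda_k(\nu)=\inf_{\dim V=k+1}\ \max_{f\in V\setminus\{0\}}\frac{\cE_\nu(f)}{\|f\|_\nu^2},\qquad k\ge0,
\end{equation}
where $V$ ranges over subspaces of $H^1(\nu)$, the closure of the Lipschitz functions. When $\mu$ is uniform, $0=\lambda_0(\mu)<\lambda_1(\mu)\le\cdots$ are the Neumann eigenvalues $\lambda_k^N(\M)$. The Dirichlet eigenvalues are denoted by $\lambda^D_1(\M)<\lambda^D_2(\M)\le\cdots$.

\begin{definition}
An estimate $\hat\lambda$ of $\lambda>0$ is \emph{$\delta$-accurate} if $(1+\delta)^{-1}\le\hat\lambda/\lambda\le1+\delta$. Let $n^N(d,k,\delta)$ be the least $n$ for which some function of $n$ independent uniform points in $\M$ is a $\delta$-accurate estimate of $\lambda_k^N(\M)$ with probability at least $2/3$, for every convex body $\M\subset\R^d$. Define $n^D(d,k,\delta)$ in the same way from $\lambda_k^D$.
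\end{definition}

If $\M$ lies in an unknown $d$-dimensional affine subspace of $\R^m$, then $d+1$ points identify that subspace almost surely. The ambient dimension therefore plays no role.

The letters $C,c$ denote positive universal constants. In the Neumann upper bound we fix $\delta\in(0,1]$ and set
\[
L=\big\lceil C_0\,\delta^{-1}\log d\,\big\rceil,
\]
where the universal constant $C_0$ is chosen last. In particular, $L$ exceeds any given universal constant, and any fixed power of $dL$ is at most $e^{L/10}$. We use this without further comment.

\subsection{Log-Concave Measures}
Log-concavity is preserved by marginals, convolutions and conditioning on convex sets. A measure is \emph{isotropic} if it has mean zero and covariance $I$. Let $\gamma_t$ be the centered Gaussian measure with covariance $tI$, let $G_tF=F*\gamma_t$, and let $\xi$ denote a standard Gaussian vector independent of everything else. For $X\sim\nu$, let $\nu_{t,y}$ be the law of $X$ given $X+\sqrt t\,\xi=y$, and put
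\[
A_t(y)=\Cov(\nu_{t,y}),\qquad Q_tf(y)=\int f\,d\nu_{t,y}.
\]
We quote the following facts about a log-concave probability measure $\nu$ in dimension at most $d$.

\begin{enumerate}
\item[(F1)] Let $\sigma^2=\|\Cov\nu\|$. Then $\Var_\nu f\le L\sigma^2\cE_\nu(f)$, and $\|f-\med f\|_{L^r(\nu)}\le r\sqrt L\,\sigma\|\nabla f\|_{L^r(\nu)}$ for $r\ge1$. The first inequality and the case $r=1$ are in \cite{Kl}. General $r$ follows by applying the case $r=1$ to the signed $r$-th power of $f-\med f$.
\item[(F2)] The Poincar\'e constant of $\nu_{t,y}$ is at most $t$ \cite{BL}. Hence $A_t\preceq tI$, and $\nabla^2\log(\nu*\gamma_t)=A_t/t^2-I/t$ lies between $-I/t$ and $0$.
\item[(F3)] If $\nu$ is isotropic and $t\ge L^2$, then $(\nu*\gamma_t)\{\|A_t\|>2\}\le e^{-ct}$. This is the covariance bound of \cite[Section 5]{KL} for stochastic localization at time $1/t$, combined with \cite{Kl}. It passes from compactly supported to general $\nu$ by Fatou's lemma.
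\item[(F4)] For $f\in L^2(\nu)$, the function $t\mapsto\|Q_tf\|^2_{\nu*\gamma_t}$ is log-convex on $(0,\infty)$ \cite{KP}.
\item[(F5)] If $X\sim\nu$, then $\mathbb P(|X|>t(\E|X|^2)^{1/2})\le e^{1-t}$. In dimension one, the density of $\nu$ is at most $(\Var X)^{-1/2}$ \cite[Section 5]{LV}.
\end{enumerate}
For isotropic $\nu$, Jensen's inequality applied to $\E\exp(y\cdot X/t-|X|^2/2t)$ gives
\begin{equation}\label{eq:jensen}
\nu*\gamma_t\ \ge\ e^{-d/2t}\,\gamma_t .
\end{equation}

\begin{lemma}\label{lem:cov}
Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Cov\mu$. For $1\le k\le d$,
\[
(L\sigma_1^2)^{-1}\le\lambda_k(\mu)\le\min\{\sigma_k^{-2},\,Ck^2\sigma_1^{-2}\}.
\]
\end{lemma}
\begin{proof}
The lower bound is (F1). The affine functions of the top $k$ principal coordinates give $\lambda_k\le\sigma_k^{-2}$. Let $\rho$ be the density of the top principal coordinate. As a function of the quantile, $\rho$ is concave, so $\rho\ge\frac14\sup\rho$ on the interquartile interval. By (F5), that interval has length at least $\sigma_1/2$. Its first $k+1$ Dirichlet sine modes give the last bound.
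\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\nu$ be log-concave and $q=\nu*\gamma_t$. Then $|\nabla G_tF|^2\le t^{-1}G_t(F^2)$ pointwise, and
\[
\cE_\nu(G_tF)\le\cE_q(F),\qquad \|F\|_q^2-t\,\cE_q(F)\le\|G_tF\|_\nu^2\le\|F\|_q^2 .
\]
Moreover, $\lambda_k(q)\le\lambda_k(\nu)/(1-t\lambda_k(\nu))$ whenever $t\lambda_k(\nu)<1$.
\end{lemma}
\begin{proof}
The first bound follows from $\nabla G_tF(x)=t^{-1/2}\E[\xi F(x+\sqrt t\,\xi)]$. The displayed bounds follow from Jensen's inequality and the Gaussian Poincar\'e inequality. Since $\nabla Q_tf(y)=t^{-1}\Cov_{\nu_{t,y}}(f,X)$, (F2) gives $|\nabla Q_tf|^2\le Q_t|\nabla f|^2$. It also gives $\|Q_tf\|_q^2\ge\|f\|_\nu^2-t\,\cE_\nu(f)$. The last claim follows by applying $Q_t$ to the trial spaces in \eqref{eq:minmax}.
\end{proof}

\section{Sample Complexity for Neumann Boundary Conditions}\label{sec:N}

\begin{theorem}[Upper bound]\label{thm:N}
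Let $d\ge2$, $1\le k\le d$, $0<\delta\le1$ and $n\ge\exp(kL^{40})$. There are estimators $\hat\lambda_1,\dots,\hat\lambda_k$ with the following property. Let $\mu$ be any probability measure with a log-concave density on a convex body in $\R^d$. Given $n$ independent samples from $\mu$, with probability at least $1-n^{-1/2}$, each $\hat\lambda_j$, $j\le k$, is a $\delta$-accurate estimate of $\lambda_j(\mu)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:Nlower}
For $d\ge2$, $1\le k\le d$ and every $\delta>0$,
\[
n^N(d,k,\delta)\ge\frac13\exp\Big(\frac{k}{6(1+\delta)}\Big).
\]
\end{theorem}

\begin{remark}
Since $\delta$ is arbitrary in Theorem~\ref{thm:Nlower}, an eigenvalue with $\log n\ll k\le d$ cannot be estimated within any bounded factor. We have not tried to optimize the exponent $40$.
\end{remark}

The proof of Theorem~\ref{thm:N} uses two propositions, which are proved in Appendices~\ref{app:trial} and \ref{app:dict}.

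\begin{proposition}[Bounded trial spaces]\label{prop:trial}
Let $p=\mu*\gamma_s$ with $s>0$, and let $1\le k\le d$. Suppose that $\|\Cov p\|\le k^2L$ and $\lambda_k(p)\le\lambda$, where $1\le\lambda\le100$. Then there is a $(k+1)$-dimensional space $V\subset H^1(p)$ such that
\[
\cE_p(f)\le(1+C/L)\,\lambda\|f\|_p^2,\qquad \|f\|_\infty\le e^{3kL^4}\|f\|_p\qquad(f\in V).
\]
\end{proposition}

\begin{proposition}[A universal dictionary]\label{prop:dict}
Let $1\le d'\le d$, $S\ge L^4$ and $K\ge1$. There is a finite set $\mathcal D$ of bounded $1$-Lipschitz functions on $\R^{d'}$, with $\log|\mathcal D|\le\exp(K^4L^5S)$, such that
\[
\min_{\phi\in\mathcal D}\|G_{2S}F-\phi\|_{L^1(\nu)}\le3e^{-KS}
\]
for every isotropic log-concave $\nu$ on $\R^{d'}$ and every measurable $F$ with $|F|\le1$.
\end{proposition}

\subsection{The Estimator}
We describe $\hat\lambda_k$. The other estimators are obtained by replacing $k$ with $j$. Set
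\[
s=1/L,\qquad S=kL^5,\qquad H=L^7S .
\]
From the first $\lfloor n/2\rfloor$ points, compute the empirical mean, which we take as the origin, and the empirical covariance $\hat\Sigma$, with eigenvalues $\hat\sigma_1^2\ge\dots\ge\hat\sigma_d^2$. Let $E$ be the span of its top $k-1$ eigenvectors, and write $y=(z,y')\in E\oplus E^\perp$.

For each integer $j$ with $|j|\le L$, take $2^j\hat\sigma_1$ as the unit of length and construct the following objects.
\begin{itemize}
\item Partition $E$ into cubes of diameter $L^{-3}$, with a single cell when $k=1$. Let $\mathcal Z$ consist of the cubes that meet the centered ball of radius $d^2LH$. Then $|\mathcal Z|\le e^{kL}$.
\item Let $\mathcal B$ be the set of affine maps of $E^\perp$ whose coefficients are integer multiples of $e^{-4H}$ and lie in $[-e^H,e^H]$.
\item Let $\mathcal D$ be the dictionary of Proposition~\ref{prop:dict} on $E^\perp$ with $K=3L^7$, so that $KS=3H$.
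\end{itemize}
Consider all maps $\tilde f:\R^d\to\R^{k+1}$ whose components have the form
\begin{equation}\label{eq:form}
e^{2H}\sum_{Z\in\mathcal Z}\mathbf 1_Z(z)\,\phi_Z(\tilde By'),\qquad \phi_Z\in\mathcal D,\ \tilde B\in\mathcal B .
\end{equation}
To each of them associate
\begin{equation}\label{eq:phi}
g=\tilde f\,\mathbf 1_{\{|\tilde f|\le e^S\}},\qquad \varphi=G_sg .
\end{equation}
Let $\mathcal T$ be the set of all these $\varphi$, for all $j$. Then
\begin{equation}\label{eq:count}
\log|\mathcal T|\le\log(2L+1)+(k+1)\big(Cd^2H+e^{kL}\exp(81kL^{38})\big)\le\exp(kL^{39}).
\end{equation}

For $\varphi\in\mathcal T$, define the mass and stiffness matrices
\[
M_{il}=\int\varphi_i\varphi_l\,d\mu,\qquad W_{il}=\int\nabla\varphi_i\cdot\nabla\varphi_l\,d\mu ,
\]
with all gradients measured in one common unit. Let $\hat M,\hat W$ be their empirical versions, computed from the remaining points. Call $\varphi$ \emph{admissible} if $\hat M\succeq\frac12I$. The estimator is
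\[
\hat\lambda_k=\min_{\varphi\ \text{admissible}}\ \max_{a\ne0}\frac{a^\top\hat Wa}{a^\top\hat Ma},
\]
with an arbitrary value if no $\varphi$ is admissible.

\subsection{Approximation Error}
Let $\Sigma=\Cov\mu$, and let $\bar x$ be the mean of $\mu$. By (F5) and Chebyshev's inequality in the Hilbert--Schmidt norm, with probability at least $1-Cd^2/n$,
\begin{equation}\label{eq:good}
\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad|\bar x|^2\le\operatorname{tr}\Sigma .
\end{equation}
Assume \eqref{eq:good}. By Lemma~\ref{lem:cov}, one of the units of length used above makes
\[
16\le\lambda_k(\mu)\le64 .
\]
We work in that unit from now on. Lemma~\ref{lem:cov} gives $\sigma_1^2\le Ck^2$. It also gives $v^\top\Sigma v\le2\hat\sigma_k^2\le4\sigma_k^2\le\frac14$ for unit vectors $v\in E^\perp$. Let $p=\mu*\gamma_s$, let $Y\sim p$, and let $Y'$ be the projection of $Y$ on $E^\perp$. Then
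\begin{equation}\label{eq:covs}
sI\preceq\Cov Y'\preceq I,\qquad\|\Cov p\|\le k^2L,\qquad\E|Y|^2\le Cd^3 .
\end{equation}

\begin{lemma}\label{lem:filter}
There is an orthogonal projection $\Pi$ on $L^2(p)$ with the following properties. If $\|f\|_p=1$ and $\cE_p(f)\le100$, then $\|f-\Pi f\|_p\le CL^{-5/2}$, and $\Pi f$ is within $e^{-10S}$ in $L^1(p)$ of a function of the form \eqref{eq:form}.
\end{lemma}
\begin{proof}
Let $By'=(\Cov Y')^{-1/2}(y'-\E Y')$. Then $BY'$ is isotropic and log-concave, and $B^{-1}$ is $1$-Lipschitz. For $t>0$, let $O_t$ be the observation that consists of $BY'+\sqrt t\,\xi$ together with the cube containing the $E$-component of $Y$. Define
\[
\mathsf T_tf(y)=\E\big[\,\E[f(Y)\mid O_t]\ \big|\ Y=y\big].
\]
This operator is self-adjoint on $L^2(p)$ and satisfies $0\preceq\mathsf T_t\preceq I$. The quantity $\langle f,\mathsf T_tf\rangle=\E\big(\E[f(Y)\mid O_t]\big)^2$ is a weighted sum, over the cubes, of the quantities in (F4), with $\nu$ the conditional law of $BY'$ given the cube. It is therefore log-convex in $t$, and it is bounded by $\|f\|_p^2$.

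Let $t_0=L^{-6}$. Given $O_{t_0}$, the law of $Y$ is log-concave. Both diagonal blocks of its covariance are at most $t_0I$, by the size of the cubes and by (F2). Hence (F1) gives
\begin{equation}\label{eq:small}
\langle f,(I-\mathsf T_{t_0})f\rangle=\E\Var(f(Y)\mid O_{t_0})\le2Lt_0\,\cE_p(f).
\end{equation}
Let $\Pi$ be the spectral projection of $\mathsf T_{2S}$ on $[e^{-H},1]$, and let $r=f-\Pi f$. Then $\langle r,\mathsf T_{2S}r\rangle\le e^{-H}\|r\|_p^2$. By log-convexity,
\[
\langle r,\mathsf T_{t_0}r\rangle\le e^{-Ht_0/2S}\|r\|_p^2=e^{-L/2}\|r\|_p^2 .
\]
Using the Cauchy--Schwarz inequality and \eqref{eq:small},
\[
\|r\|_p^2=\langle f,\mathsf T_{t_0}r\rangle+\langle f,(I-\mathsf T_{t_0})r\rangle\le\big(e^{-L/4}+CL^{-5/2}\big)\|r\|_p .
\]
This proves the first claim.

Write $\Pi f=\mathsf T_{2S}w$ with $w$ in the range of $\Pi$, and let $F=\E[w(Y)\mid O_{2S}]$. Then $\E F^2=\langle w,\mathsf T_{2S}w\rangle\le e^H$. We regard $F$ as a family of functions $F_Z$ on $E^\perp$, one for each cube, so that
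\[
\Pi f(z,y')=\E[F\mid Y=(z,y')]=\sum_Z\mathbf 1_Z(z)\,(G_{2S}F_Z)(By').
\]
We modify this expression in three steps and record the errors in $L^1(p)$.
\begin{enumerate}
\item Replace $F$ by $F\mathbf 1_{\{|F|\le e^{2H}\}}$. The error is at most $e^{-2H}\E F^2\le e^{-H}$.
\item Drop the cubes outside $\mathcal Z$. By (F5) and \eqref{eq:covs}, they have total probability at most $e^{-3H}$, so the error is at most $e^{-H}$.
\item For $Z\in\mathcal Z$, apply Proposition~\ref{prop:dict} to $e^{-2H}F_Z$ and the \emph{unconditional} law of $BY'$. Then replace $B$ by a map $\tilde B\in\mathcal B$ with $\E|BY'-\tilde BY'|\le e^{-3H}$, which exists by \eqref{eq:covs}. The error is at most $4e^{-H}$ for each cube.
\end{enumerate}
The result has the form \eqref{eq:form}, and the total error is at most $6e^{kL-H}\le e^{-10S}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Under \eqref{eq:good}, some $\varphi\in\mathcal T$ satisfies $M\succeq(1-C/L)I$ and $W\preceq(1+C/L)\lambda_k(\mu)I$.
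\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth}, $\lambda_k(p)\le(1+C/L)\lambda_k(\mu)$. Apply Proposition~\ref{prop:trial}, and let $f=(f_0,\dots,f_k)$ be an orthonormal basis of $V$. Then $|f|\le e^{3kL^4}$ pointwise, and $\cE_p(a\cdot f)\le(1+C/L)\lambda_k(\mu)$ for every unit vector $a$.

Approximate each $\Pi f_i$ as in Lemma~\ref{lem:filter}. Call the resulting map $\tilde f$, and define $g$ and $\varphi$ by \eqref{eq:phi}. By Markov's inequality, the sets
\[
\Omega_1=\{|\tilde f-\Pi f|>e^{-S}\},\qquad\Omega_2=\{|\Pi f|>e^S/2\}
\]
have $p$-measure at most $(k+1)e^{-9S}$ and $4(k+1)e^{-2S}$. Outside their union we have $g=\tilde f$, and at every point $g$ equals $\tilde f$ or $0$. Thus, for $|a|=1$,
\[
|a\cdot(g-f)|\le|a\cdot(\Pi f-f)|+e^{-S}+e^{3kL^4}\mathbf 1_{\Omega_2}+2e^S\mathbf 1_{\Omega_1}.
\]
Since $\Pi$ is linear, Lemma~\ref{lem:filter} applies to $a\cdot f$, and we obtain $\|a\cdot(g-f)\|_p\le L^{-2}$. Lemma~\ref{lem:smooth} with $t=s=1/L$ now gives
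\[
\|a\cdot\varphi\|_\mu\ge(1-100/L)^{1/2}-L^{-2},\qquad
\cE_\mu(a\cdot\varphi)^{1/2}\le\cE_p(a\cdot f)^{1/2}+L^{-3/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
Condition on the first half of the sample and assume \eqref{eq:good}. In the unit chosen above, every $\varphi\in\mathcal T$ satisfies $|\varphi_i|\le e^S$ and $|\nabla\varphi_i|\le4^L\sqrt L\,e^S\le e^{2S}$. By Hoeffding's inequality, a given entry of $\hat M-M$ or $\hat W-W$ exceeds $e^{-2S}$ in absolute value with probability at most $2\exp(-ne^{-12S}/4)\le2e^{-\sqrt n}$. By \eqref{eq:count}, with probability at least $1-e^{-\sqrt n/2}$,
\[
\|\hat M-M\|\le e^{-S},\qquad\|\hat W-W\|\le e^{-S}\qquad\text{for all }\varphi\in\mathcal T .
\]
On this event the element given by Lemma~\ref{lem:approx} is admissible, and $\hat\lambda_k\le(1+C/L)\lambda_k(\mu)$.

Conversely, let $\varphi$ be admissible. Then $M$ is positive definite, so \eqref{eq:minmax} provides a unit vector $a$ with $a^\top Wa\ge\lambda_k(\mu)\,a^\top Ma$. Since $\lambda_k(\mu)\ge1$ and $a^\top\hat Ma\ge\frac12$,
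\[
a^\top\hat Wa\ge\lambda_k(\mu)\big(a^\top\hat Ma-2e^{-S}\big)\ge(1-4e^{-S})\lambda_k(\mu)\,a^\top\hat Ma .
\]
Hence $\hat\lambda_k$ is $\delta$-accurate when $C_0$ is large. The same argument applies to each $j\le k$, and the total failure probability is at most $Cd^2/n+ke^{-\sqrt n/2}\le n^{-1/2}$.
\end{proof}

Our lower bounds use the standard two-point argument.

\begin{lemma}\label{lem:two}
Let $\M_1\subset\M_0$ be convex bodies with $|\M_0\setminus\M_1|\le\eta|\M_0|$. Suppose that the values of some eigenvalue on the two bodies have ratio greater than $(1+\delta)^2$. Then an estimator that is $\delta$-accurate with probability $2/3$ on both bodies needs $n\ge1/(3\eta)$.
\end{lemma}
\begin{proof}
No number is $\delta$-accurate for both bodies. So the two laws of the sample have total variation distance at least $1/3$. This distance is at most $n\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Nlower}]
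For small $\epsilon>0$ and $T=k/(6(1+\delta))$, let
\[
\M_0=\{(t,y)\in[0,d]\times\R^{d-1}:|y|\le\epsilon(1-t/d)\},\qquad\M_1=\M_0\cap\{t\le T\}.
\]
The removed fraction of the volume is $(1-T/d)^d\le e^{-T}$.

On $\M_0$, the density of $t$ is proportional to $(1-t/d)^{d-1}$, and its logarithm is $2$-Lipschitz on $[0,d/2]$. That interval contains $k+1$ disjoint open intervals of length $1/4$. One sine bump on each of them gives $\lambda_k^N(\M_0)\le16\pi^2e^{1/2}<27\pi^2$.

Cut $\M_1$ into $k$ slabs of thickness $T/k$. Neumann bracketing and the Payne--Weinberger inequality $\lambda_1^N\ge\pi^2/\mathrm{diam}^2$ for convex bodies \cite{PW} give $\lambda_k^N(\M_1)\ge\pi^2/((T/k)^2+4\epsilon^2)$. As $\epsilon\to0$, this bound tends to $36\pi^2(1+\delta)^2$. Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Sample Complexity for Dirichlet Boundary Conditions}\label{sec:D}

For the Dirichlet problem we can determine the exact exponential rate, and it does not depend on $k$.

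\begin{theorem}\label{thm:D}
The bounds \eqref{eq:introD} hold for all $d\ge2$, $k\ge1$ and $\delta>0$.
\end{theorem}
\begin{proof}
Let $\tau=1/(1+\delta)$, so that $(1-\tau)^{-1}=1+1/\delta$. For the lower bound, fix $T<\tau$ and let
\[
\M_0=\{(t,y)\in[0,1]\times\R^{d-1}:|y|\le R(1-t)\},\qquad\M_1=\M_0\cap\{t\le T\}.
\]
For each $\eta\in(0,1)$, the cone $\M_0$ contains a cylinder of height $1-\eta$ and radius $R\eta$. Domain monotonicity and separation of variables give $\limsup_{R\to\infty}\lambda_k^D(\M_0)\le\pi^2$. Since $\M_1$ lies in a slab of width $T$, we have $\lambda_k^D(\M_1)\ge\pi^2/T^2>(1+\delta)^2\pi^2$. For large $R$, Lemma~\ref{lem:two} gives $n^D\ge\frac13(1-T)^{-d}$. Now let $T\uparrow\tau$.

For the upper bound we follow Nasz\'odi's analysis \cite{Na} of the convex hull $P$ of the sample. Place the centroid of $\M$ at the origin. If $x\in\tau\M$, then $x+(1-\tau)\M$ is contained in $\M$ and has centroid $x$. By Gr\"unbaum's inequality \cite{Gr}, every closed half-space containing $x$ has probability at least $\alpha=(1-\tau)^d/e$. By the $\varepsilon$-net theorem \cite{HW}, a sample of size $Cd\,\alpha^{-1}\log(d/\alpha)$ meets all half-spaces of probability at least $\alpha$, with probability at least $2/3$. In that case $\tau\M\subset P\subset\M$. Hence $\lambda_k^D(\M)\le\lambda_k^D(P)\le\tau^{-2}\lambda_k^D(\M)$, and $\tau\lambda_k^D(P)$ is $\delta$-accurate for every $k$.
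\end{proof}

The cones in this proof are very flat. The next example shows that an exponential sample is still needed when the variances in all directions are comparable. Let $\triangle=\{0\le x_2\le x_1\le\pi\}\subset\R^2$.

\begin{proposition}\label{prop:tri}
Let $d=2m$ and $\M_0=\triangle^m$. There is a half-space whose intersection $\M_1$ with $\M_0$ satisfies
\[
|\M_0\setminus\M_1|\le e^{-d/4000}|\M_0|,\qquad\lambda_1^D(\M_1)\ge\big(1+\tfrac1{1600}\big)\lambda_1^D(\M_0).
\]
\end{proposition}
\begin{proof}
Let $e_j(t)=\sqrt{2/\pi}\sin jt$. The first two Dirichlet eigenvalues of $\triangle$ are $5$ and $10$, and the normalized ground state is $\psi=e_1(x_1)e_2(x_2)-e_2(x_1)e_1(x_2)$. The function $\ell=x_1-x_2$ has mean $\pi/3$ under the uniform measure. Under $\psi^2$, the probability that $x_2<t<x_1$ equals $\operatorname{tr}\Gamma-2\det\Gamma$, where $\Gamma_{ij}=\int_0^te_ie_j$. Explicitly,
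\[
\pi\Gamma_{11}=t-\tfrac12\sin2t,\qquad\pi\Gamma_{22}=t-\tfrac14\sin4t,\qquad\pi\Gamma_{12}=\tfrac43\sin^3t .
\]
Integrating in $t$ gives $\bar\ell:=\int\ell\psi^2=\frac\pi3+\frac{35}{72\pi}>\frac\pi3+0.15$. Also $|\ell-\bar\ell|\le2$ on $\triangle$.

Let $\ell_i$ be the function $\ell$ on the $i$-th factor, and let $\M_1=\M_0\cap\{\frac1m\sum\ell_i\le\frac\pi3+0.05\}$. The volume bound is Hoeffding's inequality.

Let $u\in H_0^1(\M_1)$ have unit $L^2$ norm. Let $u_i$ be its projection on $\psi$ in the $i$-th variable, and put $\epsilon_i=\|u-u_i\|$. Since $\int(\ell_i-\bar\ell)u_i^2=0$, we have $|\int(\ell_i-\bar\ell)u^2|\le4\epsilon_i$. On $\M_1$, the average of $\ell_i-\bar\ell$ is at most $-0.1$, so $\frac1m\sum\epsilon_i\ge\frac1{40}$. Therefore
\[
\int|\nabla u|^2\ge\sum_{i=1}^m(5+5\epsilon_i^2)\ge5m\big(1+\tfrac1{1600}\big),
\]
while $\lambda_1^D(\M_0)=5m$.
\end{proof}

\begin{remark}
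The two boundary conditions differ in where a nearly optimal trial function can live. In the examples of this section, the Dirichlet ground state is concentrated on a set that a subexponential sample misses, and every function supported outside that set has noticeably larger energy. In the Neumann case, an eigenfunction may also be concentrated on such a set. Convexity then produces other trial functions, of almost the same energy, on sets of probability $e^{-k\operatorname{poly}(L)}$. This is the content of Proposition~\ref{prop:trial}.
\end{remark}

\section{Summary}\label{sec:sum}
For convex bodies in $\R^d$ and fixed accuracy, we showed that the logarithm of the sample complexity of the $k$-th Neumann eigenvalue, $k\le d$, equals $k$ up to a power of $\log d$. For every Dirichlet eigenvalue it equals $d\log(1+1/\delta)+\mathcal O(\log d)$. The curse of intrinsic dimension is therefore inherent to the Dirichlet problem, but not to the low Neumann spectrum of a convex body.

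Several questions remain. First, for fixed $k$ and $\delta$ our Neumann bound is quasi-polynomial in $d$, and we do not know whether a polynomial sample suffices. Second, our estimator searches a very large finite family, and it would be valuable to attain the same bound with the spectrum of a single matrix built from the data. Third, our results concern flat convex domains. Curved manifolds with nonnegative Ricci curvature and convex boundary are a natural next case.

\appendix

\section{Proof of Proposition~\ref{prop:trial}}\label{app:trial}

The density $p$ is smooth and positive. Since $\mu$ has compact support, $\log p+|y|^2/2s$ has bounded gradient and Hessian, so the weighted Laplacian of $p$ has discrete spectrum. Write $p^+(A)=\liminf_{\epsilon\downarrow0}(p(A^\epsilon)-p(A))/\epsilon$, where $A^\epsilon$ is the $\epsilon$-neighborhood of $A$. We use two published results.

\emph{Needle decomposition} \cite[Theorems 1.2 and 1.5]{KlN}, applied to $\mathbf 1_A-p(A)$. If $0<p(A)<1$, there are a $1$-Lipschitz function $u$ and a disintegration $p=\int p_I\,d\pi(I)$ into probability measures with the following properties. For almost every $I$, the measure $p_I$ lives on a line interval along which $u$ is an arclength parameter, it has a log-concave density there, and $p_I(A)=p(A)$.

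\emph{Isoperimetry on the line} \cite{Bo}. For a log-concave measure on $\R$, some half-line minimizes the boundary measure among Borel sets of a given measure.

\medskip
Set
\[
\theta=1/L,\qquad R=kL^4,\qquad v=\tfrac12e^{-R},\qquad h=\inf\{p^+(A)/p(A):0<p(A)\le v\}.
\]
By (F1),
\begin{equation}\label{eq:cheeger}
\|f-\med f\|_{L^1(p)}\le kL\|\nabla f\|_{L^1(p)} .
\end{equation}

\emph{Case 1: $h^2\ge4(1+\theta)\lambda$.} Let $f$ be a normalized eigenfunction with eigenvalue at most $\lambda$. Put $f_t=(|f|-t)_+$ and $\Phi(t)=\|f_t\|_p^2$. For $t\ge v^{-1/2}$ we have $p(f_t>0)\le v$. The coarea inequality applied to $f_t^2$ then gives Cheeger's bound $\cE_p(f_t)\ge\frac{h^2}4\Phi(t)$. Testing the eigenvalue equation against $\operatorname{sign}(f)f_t$, we get
\[
(1+\theta)\lambda\Phi(t)\le\cE_p(f_t)\le\lambda\int|f|f_t\,dp=\lambda\big(\Phi(t)-\tfrac t2\Phi'(t)\big).
\]
Hence $t\Phi'\le-2\theta\Phi$, and so $\Phi(t)\le(t\sqrt v)^{-2\theta}$. At $t=e^{2R}$ this gives $\|f_t\|_p\le e^{-kL^3}$ and $\cE_p(f_t)\le\lambda e^{-kL^3}$. Now take the first $k+1$ orthonormal eigenfunctions and clip their values to $[-e^{2R},e^{2R}]$. Every combination with a unit coefficient vector changes by at most $\theta$ in $H^1(p)$. The span of the clipped functions therefore has the required properties.

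\medskip
\emph{Case 2: $h^2<4(1+\theta)\lambda$.} Put $b=2(1+\theta)^2\sqrt\lambda$, so that $2\le b\le25$. There is a set $A$ with $0<w=p(A)\le v$ and $p^+(A)\le bw/(1+\theta)$. Take its needle decomposition, and normalize $u$ to have median $0$ under $p$. We first show that $u$ has a heavy tail.

By Fatou's lemma, $\int p_I^+(A\cap I)\,d\pi\le p^+(A)$. By Markov's inequality, the needles with $p_I^+(A\cap I)\le bw$ have $\pi$-measure at least $\theta/2$. On such a needle, one of the two half-lines of measure $w$ has density at most $bw$ at its endpoint. Suppose that it is the upper half-line, and let $m_I$ be the median of $u$ under $p_I$. The hazard rate of a log-concave law is nondecreasing, so it is at most $b$ between $m_I$ and that endpoint. Since $w\le\frac12e^{-R}$, it follows that
\[
p_I(u\ge m_I+R/b)\ge\tfrac12e^{-R}.
\]
For the lower half-line, the same holds with $-u$ in place of $u$.

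Let $x_0=8kL^2$. By \eqref{eq:cheeger}, $p(|u|>x_0)\le\theta/8$, so the needles with $|m_I|>x_0$ have $\pi$-measure at most $\theta/4$. After replacing $u$ by $-u$ if necessary, the tail $\Psi(x)=p(u>x)$ therefore satisfies
\begin{equation}\label{eq:tail}
\Psi(r)\ge\frac{\theta}{16}e^{-R}\ge e^{-(1+2\theta)br},\qquad r=R/b-x_0 .
\end{equation}
Here we used $bx_0\le\theta R/2$ and $\log(16/\theta)\le\theta R/2$.

We now build trial functions from $u$. Let $\ell=L^2$ and $J=\lfloor r/\ell\rfloor$, so that $J\ge ckL^2$. By \eqref{eq:tail}, the nonnegative numbers $\log\big(\Psi((j-1)\ell)/\Psi(j\ell)\big)$, $1\le j\le J$, have average at most $(1+3\theta)b\ell$. So at least $\theta J\ge2(k+1)$ of them are at most $(1+5\theta)b\ell$. Choose $k+1$ such indices, no two of them adjacent. For each chosen $j$, put $x=j\ell$ and $a=(1+6\theta)b/2$, and define
\[
\phi=\big(e^{-a|u-x|}-e^{-a\ell}\big)_+,\qquad\chi=e^{-a|u-x|}\mathbf 1_{\{|u-x|<\ell\}} .
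\]
Then $|\nabla\phi|\le a\chi$ almost everywhere, and
\[
\|\chi-\phi\|_p^2\le e^{-2a\ell}\Psi(x-\ell)\le e^{-\theta b\ell}\Psi(x)\le e^{-L}\Psi(x).
\]
Applying \eqref{eq:cheeger} to $\min\{(u-x)_+,1\}$ gives $\Psi(x+1)\le kL(\Psi(x)-\Psi(x+1))$. Consequently,
\[
\|\chi\|_p^2\ge e^{-2a}\big(\Psi(x)-\Psi(x+1)\big)\ge\frac{c\,\Psi(x)}{kL}.
\]
Thus $\|\phi\|_p\ge(1-\theta)\|\chi\|_p$, and
\[
\cE_p(\phi)\le a^2(1-\theta)^{-2}\|\phi\|_p^2\le(1+C\theta)\lambda\|\phi\|_p^2 .
\]
Moreover $\|\phi\|_\infty\le1$, and $\|\phi\|_p\ge e^{-R}$ by \eqref{eq:tail}. The $k+1$ functions $\phi$ are nonzero on pairwise disjoint sets, so their span has the required properties. \qed

\section{Proof of Proposition~\ref{prop:dict}}\label{app:dict}

Let $\mathcal I$ be the class of isotropic log-concave measures on $\R^{d'}$, and fix $S\ge L^4$. We first find a small set of reference measures. We then build a dictionary for each reference measure.

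\subsection{Reference Measures}

\begin{lemma}\label{lem:score}
There is a set $\mathcal P$ of polynomial vector fields, with $\log|\mathcal P|\le e^{L^2/2}$, such that for each $\nu\in\mathcal I$ and $q=\nu*\gamma_S$, some $P\in\mathcal P$ satisfies $\sqrt S\,\|\nabla\log q-P\|_q\le2e^{-L}$.
\end{lemma}
\begin{proof}
Let $X$ be log-concave with Poincar\'e constant $\beta$ and log-Laplace transform $\Lambda$. Its cumulant tensors are $\kappa_j=\nabla^j\Lambda(0)$, and its Appell tensors are $P_j(x)=\nabla_\zeta^j\,e^{\zeta\cdot x-\Lambda(\zeta)}|_{\zeta=0}$. For $j\ge1$ and a symmetric tensor $U$,
\[
\E P_j(X)=0,\qquad\partial_i\langle U,P_j\rangle=j\langle U(e_i,\cdot),P_{j-1}\rangle,\qquad\kappa_{j+1}(e_i,U)=\Cov\big(X_i,\langle U,P_j(X)\rangle\big).
\]
The Poincar\'e inequality and induction give $\|\langle U,P_j\rangle\|_{L^2}\le j!\,\beta^{j/2}|U|$, where $|\cdot|$ is the Hilbert--Schmidt norm. Hence $|\kappa_{j+1}|\le\sqrt d\,j!\,\beta^{(j+1)/2}$.

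Apply this to $\nu_{S,y}$, and note that $\nabla^{L+1}\log q(y)=S^{-L-1}\kappa_{L+1}(\nu_{S,y})$. By (F1)--(F3), the Poincar\'e constant of $\nu_{S,y}$ is always at most $S$, and it is at most $2L$ outside a set of $q$-measure $e^{-cS}$. The Poincar\'e constant of $q$ is at most $L+S\le2S$. Choose a polynomial field $P$ of degree less than $L$ such that all derivatives of $\nabla\log q-P$ of order less than $L$ have mean zero under $q$. Applying the Poincar\'e inequality $L$ times gives
\[
\sqrt S\,\|\nabla\log q-P\|_q\le\sqrt S\,(2S)^{L/2}\|\nabla^{L+1}\log q\|_q\le\sqrt d\,(2L)^L\Big[\Big(\frac{2L}S\Big)^{L/2}+e^{-cS/2}\Big]\le e^{-L}.
\]

It remains to discretize $P$. Since $S\|\nabla\log q\|_q^2\le d$, \eqref{eq:jensen} gives $\sqrt S\|P\|_{\gamma_S}\le e^d$. A normalized Hermite polynomial of degree less than $L$ is bounded at $w$ by $\E(1+|w|+|\xi|)^L$. Hence, by (F5), every polynomial field $P'$ of degree less than $L$ satisfies $\|P'\|_q\le(CLd)^L\|P'\|_{\gamma_S}$. Let $\mathcal P$ be a net of mesh $(CLd)^{-L}e^{-L}$ in the ball of radius $e^d$ for the norm $\sqrt S\|\cdot\|_{\gamma_S}$ on these fields. Their space has dimension at most $d(d+1)^L$, which gives the bound on $|\mathcal P|$.
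\end{proof}

\begin{lemma}\label{lem:ref}
There is a set $\mathcal R\subset\mathcal I$ with $\log|\mathcal R|\le e^{L^2}$ that has the following property. For every $\nu\in\mathcal I$ there is $\bar\nu\in\mathcal R$ such that $p=\nu*\gamma_S$ and $q=\bar\nu*\gamma_S$ satisfy
\[
p\{\log(p/q)>9K^2L^2S\}\le e^{-KS}\qquad\text{for all }K\ge1 .
\]
\end{lemma}
\begin{proof}
For $X\sim\nu$ and $t\in[0,\pi/2]$, let $\nu^t\in\mathcal I$ be the law of $X\sin t+\xi\cos t$. The obvious coupling gives $\TV(\nu^t*\gamma_S,\nu^{t'}*\gamma_S)\le\sqrt d\,|t-t'|$. Fix a grid of at most $C\sqrt d$ values of $t$, including both endpoints, with spacing at most $1/(100\sqrt d)$. Attach to $\nu$ the list of elements of $\mathcal P$ that Lemma~\ref{lem:score} assigns to $\nu^t$ along the grid. Let $\mathcal R$ contain one measure for each list that occurs, and let $\bar\nu\in\mathcal R$ have the same list as $\nu$.

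We claim that at every grid point, $p=\nu^t*\gamma_S$ and $q=\bar\nu^t*\gamma_S$ satisfy $\TV(p,q)\le0.01$. At $t=0$ they coincide. If the claim holds at one grid point, then $\TV(p,q)\le0.03$ at the next. Put $h=\log(p/q)$. Both scores are approximated by the same polynomial, so
\begin{equation}\label{eq:overlap}
\int_{\{|h|\le1\}}|\nabla h|^2\,(p+q)\le Ce^{-2L}/S .
\end{equation}
We have $p(h\le0)+q(h\ge0)\ge1-\TV(p,q)$, so by symmetry we may assume that $p(h\le0)\ge0.4$. The function $\phi=\min\{h_+,1\}$ vanishes on this set, and therefore $\|\phi\|_p^2\le\frac52\Var_p\phi$. The Poincar\'e inequality for $p$ and \eqref{eq:overlap} give
\[
\TV(p,q)=\int(1-e^{-h})_+\,dp\le\|\phi\|_p\le Ce^{-L}\le0.01 .
\]
This proves the claim.

Now take $t=\pi/2$. The claim gives $p(|h|>1)\le0.04$. Together with \eqref{eq:overlap}, this shows that $|\med h|\le1$ and $\med|\nabla h|\le1$ under $p$. For $r\ge S$ we have
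\begin{equation}\label{eq:Lr}
\|f-\med f\|_{L^r(p)}\le C(\sqrt{rS}+r\sqrt L)\|\nabla f\|_{L^r(p)}\le rL\|\nabla f\|_{L^r(p)} .
\end{equation}
Indeed, the Gaussian $L^r$ Poincar\'e inequality \cite{Pi} bounds the $L^r$ norm of $f(X+\sqrt S\xi)-G_Sf(X)$ by $C\sqrt{rS}\|\nabla f\|_{L^r(p)}$, and (F1) applies to $G_Sf$ under $\nu$.

By (F2), $|\nabla h|$ is $(1/S)$-Lipschitz. Take $r=KS$, and apply \eqref{eq:Lr} first to $|\nabla h|$ and then to $h$. This gives
\[
\|\nabla h\|_{L^r(p)}\le1+KL,\qquad\|h\|_{L^r(p)}\le1+KSL(1+KL)\le3K^2L^2S .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{A Dictionary for One Measure}

\begin{lemma}\label{lem:halve}
Let $\nu\in\mathcal I$, $N\ge L^4$, $1\le t_1\le N$ and $q=\nu*\gamma_{t_1}$. Let $a\ge1$ and $\epsilon\ge e^{-N}$. The smooth functions $g$ with
\[
|g|\le2,\qquad|\nabla g|\le e^N,\qquad\|g\|_q\le\epsilon,\qquad\cE_q(g)\le a\epsilon^2
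\]
can be partitioned into at most $\exp\big((2d)^{CaN}\big)$ sets of $L^2(q)$-diameter at most $\epsilon/2$.
\end{lemma}
\begin{proof}
Let $q_t=\nu*\gamma_t$, $t_2=e^{3N}$ and $t_*=C_1N$, with $C_1$ a large universal constant. The heat equation is the continuity equation for the vector field $-\frac12\nabla\log q_t$. By (F2), this field is globally Lipschitz, and its derivative is $\frac12(I/t-A_t/t^2)\succeq0$. Let $y_t(w)$ be its flow with $y_{t_2}(w)=\sqrt{t_2}\,w$. Let $\rho$ be the law of $\xi+X/\sqrt{t_2}$, where $X\sim\nu$. Then $y_t$ pushes $\rho$ to $q_t$.

Put $\Theta=y_{t_1}$. Gr\"onwall's inequality gives
\[
\|D\Theta\|^2\le t_2\exp\Big(-\int_{t_1}^{t_2}\Big(\frac1t-\frac{\|A_t(y_t)\|}{t^2}\Big)dt\Big).
\]
The integrand is nonnegative, so $\|D\Theta\|^2\le t_2$ everywhere. Keeping only $t\ge t_*$ and using $\|A_t\|\le t$, we also get
\[
\|D\Theta\|^2\le t_*e^{1+\omega},\qquad\omega=\int_{t_*}^{t_2}\mathbf 1_{\{\|A_t(y_t)\|>2\}}\frac{dt}t .
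\]
By (F3), $\int\omega\,d\rho\le e^{-7N}$ when $C_1$ is large. Hence $\|D\Theta\|^2\le CN$ outside a set of $\rho$-measure $e^{-7N}$.

By \eqref{eq:jensen}, $\rho\ge e^{-d/2t_2}\gamma_1\ge\frac12\gamma_1$. Thus $\|g\circ\Theta\|_{\gamma_1}\le2\epsilon$, and
\[
\cE_{\gamma_1}(g\circ\Theta)\le CNa\epsilon^2+2e^{3N}e^{2N}e^{-7N}\le CNa\epsilon^2 .
\]
By the Hermite expansion, $g\circ\Theta$ is within $\epsilon/10$ in $L^2(\gamma_1)$ of its projection on the polynomials of degree at most $m=\lceil CaN\rceil$. These projections lie in a ball of radius $2\epsilon$ in dimension at most $(d+1)^m$. Partition that ball into $\exp(C(d+1)^m)$ sets of diameter $\epsilon/10$.

If $g$ and $g'$ fall in the same set, then $\|(g-g')\circ\Theta\|_{\gamma_1}\le0.3\,\epsilon$. The positive measure $\rho-e^{-d/2t_2}\gamma_1$ has mass at most $d/2t_2$. Therefore
\[
\|g-g'\|_q^2=\|(g-g')\circ\Theta\|_\rho^2\le0.09\,\epsilon^2+8de^{-3N}\le\epsilon^2/4.\qedhere
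\]
\end{proof}

\begin{lemma}\label{lem:one}
Let $\nu\in\mathcal I$, and let $J\ge2S$ be an integer. The measurable functions with $|F|\le1$ can be partitioned into at most $\exp\big(J(2d)^{CJ^2/S}\big)$ classes such that $\|G_S(F-F')\|_{\nu*\gamma_S}\le2^{1-J}$ within each class.
\end{lemma}
\begin{proof}
Let $\tau=S/J$ and $q^{(j)}=\nu*\gamma_{2S-j\tau}$. For $j=0,\dots,J$ we construct a partition such that
\[
\|G_{j\tau}(F-F')\|_{q^{(j)}}\le2^{1-j}
\]
within each class. For $j=0$, a single class suffices. Given a class at stage $j<J$, fix a member $F_0$, and put $g=G_\tau G_{j\tau}(F-F_0)$ for each $F$ in the class. By Lemma~\ref{lem:smooth}, $g$ satisfies the hypotheses of Lemma~\ref{lem:halve} with $q=q^{(j+1)}$, $\epsilon=2^{1-j}$, $a=1/\tau$ and $N=J$. That lemma splits the class into at most $\exp\big((2d)^{CJ^2/S}\big)$ classes for stage $j+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dict}]
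Let $J=\lceil16K^2L^2S\rceil$. For each $\bar\nu\in\mathcal R$ and each class that Lemma~\ref{lem:one} gives for $\bar\nu$, choose a member $F_0$ and put $G_{2S}F_0$ in $\mathcal D$. These functions are $1$-Lipschitz by Lemma~\ref{lem:smooth}, and
\[
\log|\mathcal D|\le e^{L^2}+J(2d)^{CK^4L^4S}\le\exp(K^4L^5S).
\]
Given $\nu$ and $F$, take $\bar\nu$, $p$ and $q$ from Lemma~\ref{lem:ref}, and let $F_0$ represent the class of $F$ for $\bar\nu$. Splitting the integral according to whether $p\le e^{9K^2L^2S}q$, we obtain
\[
\|G_{2S}(F-F_0)\|_{L^1(\nu)}\le\|G_S(F-F_0)\|_{L^1(p)}\le2e^{-KS}+e^{9K^2L^2S}\,2^{1-J}\le3e^{-KS}.\qedhere
\]
\end{proof}

\end{document}
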